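\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathbb{F}_p}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\vv}{{\bf v}}
\newcommand{\dd}{{\bf d}}
\newcommand{\A}{{\bf A}}
\newcommand{\E}{{\bf E}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Universal Coded Compressive Sensing at Capacity:\\A Perturb-and-Recover Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many noisy $p$-level measurements are needed to recover every $k$-sparse vector in $\{0,\ldots,p-1\}^n$ with one fixed sensing matrix. Lee and Hong showed that about $2k\log_p n/C$ measurements suffice, where $C$ is the capacity of the additive channel created by their sawtooth quantizer. Let $L\le k\log_p(epn/k)$ be the logarithm of the number of signals. With the same quantizer and power, we show that $L/C+O(\sqrt L)$ measurements suffice, for every $k$. A converse for all real matrices matches this bound in the one-bit case, and for odd $p$ at high SNR, where we also obtain the exact coefficient of $\sqrt L$. If the quantizer step may be chosen and $k\to\infty$, then $(1+o(1))L$ measurements suffice at any fixed noise level, which is optimal among all $p$-level quantizers. Matrices made of lattice codewords cannot attain these bounds in general. Our matrix lies slightly off the lattice, so that the noise separates signals that share a lattice point. The universal decoder uses exhaustive search. A polynomial-time decoder attains the leading term $L/C$ for each fixed signal.
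\end{abstract}

\section{Introduction}
Compressive sensing \cite{CRT,Donoho} reconstructs a sparse vector from a small number of linear measurements. In an actual receiver, these measurements are corrupted by noise and then rounded to a few levels, possibly to a single bit \cite{BB}. The signal is often discrete as well, as when a few users of a large network transmit symbols from a finite constellation. Exact recovery is then possible, and its cost can be studied with exact constants.

Lee and Hong \cite{LH} considered $k$-sparse signals in $\{0,\ldots,p-1\}^n$, with $p$ prime, observed through Gaussian noise and a periodic $p$-level quantizer (see also \cite{HC,Bouf}). Their matrix concatenates a Reed--Solomon parity check matrix with a lattice code, in the spirit of compute-and-forward \cite{NG}. Their main theorem gives the sufficient condition
\begin{align}
m\ge \frac{2k\log_p n}{C},\qquad C=1-H_p(Z), \label{eq:LH}
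\end{align}
where $Z$ is the quantized noise. The guarantee is \emph{universal}: one matrix works for every signal, with high probability over the noise. Das and Vishwanath \cite{DV} had analyzed the same concatenation over finite fields.

Other parity check matrices improve \eqref{eq:LH}. BCH codes reduce the numerator to about $2k(1-1/p)\log_p n$; the binary case is the random access scheme of Ordentlich and Polyanskiy \cite{OP}. Gilbert--Varshamov codes reduce it to at most about $2L$, where $p^L$ is the number of signals. The smaller threshold $L/C$ appears in work on random matrices over finite fields by Draper and Malekpour \cite{DM}, Seong and Lee \cite{SL} (without noise), and Li, Bassi and Kieffer \cite{LBK}. Those results concern average error, and so yield a matrix that works for most signals. In channel coding one would discard the bad messages, but here the signal set is prescribed. The obstacle is real, since a universal lattice matrix defines a code of minimum distance $2k+1$, and such codes obey the Plotkin and Elias--Bassalygo bounds.

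This paper asks whether universality itself costs measurements, and shows that to first order it does not. We add a small real perturbation to a lattice matrix. Two signals may still be mapped to the same lattice point, but they then lie at different positions within the quantization cells, and the noise turns this difference into different output statistics. The decoder first computes a list of candidates from the lattice part, and then recovers the signal from these statistics. We call the method \emph{perturb-and-recover}. It lowers the numerator of \eqref{eq:LH} to $L$. With a wider quantizer step and a sparse lattice part, it also removes the denominator.

Several ingredients are borrowed. That a continuous input yields very many pairwise distinguishable output laws is the basis of deterministic identification \cite{SPBD,CDBW}. Resolving a list by a small amount of extra information goes back to \cite{Gur,Lang}. Our list bounds adapt the linear independence argument of Zyablov and Pinsker \cite{ZP}, and the second-order analysis follows the method of \cite{Strassen,PPV}.

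\section{Universal Coded Compressive Sensing Problem}
This section fixes the model and describes the form of our sensing matrices.

\subsection{Signal Model}
Let $p$ be a prime, let $1\le k\le n$, and put
\[
\Sigma=\{\x\in\{0,\ldots,p-1\}^n:\|\x\|_0\le k\},\qquad L=\log_p|\Sigma|.
\]
We have $\max\{k,\log_p n\}\le L\le k\log_p(epn/k)$. We also regard $\Sigma$ as a subset of $\F^n$. The measurements are
\[
\y=S({\bf \Phi}\x+{\bf n}),
\]
where ${\bf\Phi}\in\mathbb R^{m\times n}$, the $p$-level quantizer $S$ acts on each entry, and ${\bf n}$ has independent centered Gaussian entries of fixed variance $\sigma^2>0$. (This variance is written $\sigma^2/m$ in \cite{LH}.) Every column ${\bf t}_j$ of ${\bf\Phi}$ must satisfy
\begin{align}
\|{\bf t}_j\|_2^2\le m. \label{eq:power}
\end{align}
Let $P_\x$ be the law of $\y$ given $\x$. For a deterministic matrix and a decoder $\mathcal D$, the error probability is
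\[
P_{\max}=\max_{\x\in\Sigma}P_\x[\mathcal D(\y)\ne\x].
\]

\subsection{Sensing Matrix Construction}
The construction takes a step $\Delta>0$, a matrix $\A_0\in\F^{m\times n}$, and a real $m\times n$ matrix $\E$ with entries in $[-1/4,1/4]$. Set
\begin{align}
\A=\A_0+{\bf 1}{\bf c}^{\top},\qquad {\bf\Phi}=\Delta\cdot\big([\A+\E]\bmod p\big), \label{eq:Phi}
\end{align}
where entries are reduced to $[-p/2,p/2)$, and $c_j\in\F$ is chosen to minimize the norm of the $j$th column of ${\bf\Phi}$.

The step used in \cite{LH} is $\Delta_0=\tau/p$, with $\tau^2=8$ for $p=2$ and $\tau^2=12$ for odd $p$. For this step, \eqref{eq:power} always holds. Indeed, let $\xi=E_{ij}$ and average the square of the reduced entry over $c_j\in\F$. The result is $(p^2-1)/12+\xi^2\le p^2/12$ for odd $p$, and $(\xi^2+(1-|\xi|)^2)/2\le1/2$ for $p=2$.

\subsection{Scalar Quantizer}
The sawtooth quantizer with step $\Delta$ and offset $b$ is
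\[
S_{\Delta,b}(t)=\lfloor t/\Delta+b+1/2\rfloor \bmod p.
\]
The quantizer of \cite{LH} is $S_{\Delta_0,0}$, and ${\rm SNR}=\tau^2/\sigma^2$.

Let $N$ be centered Gaussian with standard deviation $s=\sigma/\Delta$. For real $u$, let $W_u$ be the law of $\lfloor u+N+1/2\rfloor\bmod p$. Let $H(u)$ and $V(u)$ be the mean and variance of $-\log_pW_u(z)$ for $z\sim W_u$. These functions are smooth, even and $1$-periodic. When $\Delta=\Delta_0$, we have $H(0)=H_p(Z)$. Among the minimizers of $H$ in $[0,1)$, let $b_*$ be one with the smallest $V$. Put $C_*=1-H(b_*)$ and $V_*=V(b_*)$.

\section{Main Result}
The first theorem keeps the step of \cite{LH}. Its case $b=0$ replaces \eqref{eq:LH}. We write $Q$ for the standard Gaussian tail function.

\begin{theorem}\label{th1}
Fix $p$, $\sigma>0$ and $\epsilon\in(0,1/2)$, and let $\Delta=\Delta_0$ and $q=Q^{-1}(\epsilon)$. The following hold as $n\to\infty$, uniformly in $1\le k\le n$.
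\begin{enumerate}
\item[(i)] Let $b\in\{0,b_*\}$, $C=1-H(b)$ and $V=V(b)$. For the quantizer $S_{\Delta_0,b}$, there are a matrix satisfying \eqref{eq:power} and a decoder with $P_{\max}\le\epsilon$ and
\[
m\le\frac LC+\begin{cases} q\sqrt{VL/C^3}+O(\log L), & p\text{ odd},\\ O(\sqrt L), & p=2.\end{cases}
\]
\item[(ii)] For any offset, any real matrix and any decoder, $P_{\max}\le\epsilon$ implies
\[
m\ge \frac L{C_*}+(q-o(1))\sqrt{V_*L/C_*^3}.
\]
This holds even without \eqref{eq:power}, and for the error averaged over $\Sigma$.
\item[(iii)] We have $b_*=0$ if $p=2$, or if ${\rm SNR}$ exceeds a constant depending only on $p$.
\end{enumerate}
\end{theorem}

In particular, for every $\gamma>0$, the quantizer of \cite{LH} permits $P_{\max}\to0$ with $m\ge(1+\gamma)L/(1-H_p(Z))$. This improves \eqref{eq:LH} by a factor of at least $2-o(1)$ for every $k$, and by an unbounded factor when $k=n^{1-o(1)}$. The second theorem shows that the remaining loss due to noise comes from the choice of step.

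\begin{theorem}\label{th2}
Fix $p$, $\sigma>0$ and $\gamma\in(0,1)$. There are $\Delta,k_0,c>0$ with the following property. Whenever $k_0\le k\le n$ and
\[
m\ge\frac{L}{1-\gamma},
\]
there are a matrix satisfying \eqref{eq:power} and a decoder for $S_{\Delta,0}$ with $P_{\max}\le e^{-cm}$. Conversely, for every $p$-level quantizer and every matrix, $P_{\max}\le\epsilon<1$ implies $m\ge L+\log_p(1-\epsilon)$.
\end{theorem}

The two theorems are proved together. Steps 1 and 2 construct $\E$ and $\A_0$, and Step 3 analyzes the decoder. Steps 4 and 5 choose the parameters, and Steps 6 and 7 establish optimality. In Steps 1--5 we take $b\in\{0,b_*\}$, so $H'(b)=0$.

\subsection{Step 1: Separation by a Small Perturbation}
Let $f$ be the density of $N$ modulo $p$, viewed as a periodic function, and let $w(t)=\int_{t-1/2}^{t+1/2}f$. Then $W_u(z)=w(z-u)$. By the Jacobi triple product, $f(t)$ is a positive multiple of
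\[
\prod_{j\ge1}\big(1+2a^{2j-1}\cos(2\pi t/p)+a^{4j-2}\big),\qquad a=e^{-2\pi^2s^2/p^2}.
\]
Hence $f'<0$ on $(0,p/2)$. For $t$ in this interval, $t+1/2$ is farther from $p\mathbb Z$ than $t-1/2$ is. Thus $w$ is positive, analytic, even and $p$-periodic, and
\begin{align}
w'(t)=f(t+1/2)-f(t-1/2)<0,\qquad 0<t<p/2. \label{eq:mono}
\end{align}
For $p=2$, the law $W_u$ is therefore most biased exactly at integer $u$, so $b_*=0$. For odd $p$, we use that $w$ takes each value at most twice per period. In both cases $W_b$ is not uniform, and so $0<H(b)<1$ and $V(b)>0$.

Write $B(P,P')=\sum_z\sqrt{P(z)P'(z)}$ for the Bhattacharyya coefficient. It is at most $1$, it is multiplicative over products, and $P[P'\ge P]\le B(P,P')$.

\begin{lemma}\label{lem:channel}
There are $r\in(0,1)$ and $c_0,K_0>0$, depending only on $p,s,b$, such that for $|\xi|,|\xi'|\le r$ and $a\in\mathbb Z$,
\[
-\ln B(W_{b+\xi},W_{b+\xi'+a})\ge
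\begin{cases}
c_0, & p\nmid a,\\
c_0(\xi-\xi')^2, & p\mid a,\ p\text{ odd},\\
c_0(\xi^2-\xi'^2)^2, & p\mid a,\ p=2.
\end{cases}
\]
Moreover, $\sum_zW_{b+\xi}(z)^2/W_b(z)\le e^{K_0\xi^2}$ for all real $\xi$.
\end{lemma}

\begin{proof}
For each $z$,
\[
-\ln B(P,P')\ge 1-B(P,P')\ge\tfrac12\big(\sqrt{P(z)}-\sqrt{P'(z)}\big)^2\ge\tfrac18(P(z)-P'(z))^2.
\]
Since $p$ is prime and $W_b$ is not uniform, $W_b$ differs from all its nontrivial cyclic shifts. The first case follows by continuity. For odd $p$, \eqref{eq:mono} gives a $z$ with $w'(z-b)\ne0$, and the mean value theorem gives the second case. For $p=2$ we have $b=0$. Near zero, $w(\xi)$ is an analytic function of $\xi^2$, with derivative $w''(0)/2=f'(1/2)\neq0$ at the origin. This gives the third case. The last sum equals $1+\sum_z(W_{b+\xi}(z)-W_b(z))^2/W_b(z)$, and $w$ is Lipschitz and bounded away from zero.
\end{proof}

\begin{lemma}\label{lem:E}
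There is $\kappa\in(0,1)$, depending only on $p$, with the following property. If $m\ge\max\{L,2\}$ and $0<\rho\le m$, there is $\E$ with $|E_{ij}|\le1/(4\sqrt k)$ such that:
\begin{enumerate}
\item[(a)] $\|\E\x\|_2^2\le\rho$ for all $\x\in\Sigma$;
\item[(b)] if $\x,\x'\in\Sigma$ and $\|\x-\x'\|_0>k$, then each of the real vectors $\E(\x-\x')$ and $\E(\x+\x')$ has fewer than $m/4$ entries of magnitude below $\kappa\sqrt{\rho/m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K=3\ln p$ and $\eta^2=\rho/(Kp^2km)$. Take the $E_{ij}$ independent and uniform on $[-\eta/2,\eta/2]$. The bound on the entries is immediate. For a real $\dd\ne{\bf 0}$, the variables $X_i=(\E\dd)_i/(\eta\|\dd\|_2)$ are independent.

Hoeffding's lemma gives $\EE e^{tX_i}\le e^{t^2/8}$. Averaging over a centered Gaussian $t$ of variance $2$ gives $\EE e^{X_i^2}\le\sqrt2$. Hence $\PP[\sum_iX_i^2>Km]\le p^{-2m}$. Since $\|\x\|_2^2\le p^2k$ and $|\Sigma|\le p^m$, property (a) fails with probability at most $p^{-m}$.

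Every hyperplane section of the unit cube has volume at most $\sqrt2$ \cite{Ball}, so $X_i$ has density at most $\sqrt2$. In (b), both vectors $\dd=\x\pm\x'$ have more than $k$ nonzero integer entries, so $\|\dd\|_2\ge\sqrt k$. Thus
\[
\PP\big[|(\E\dd)_i|<\kappa\sqrt{\rho/m}\big]\le2\sqrt{2K}\,p\kappa.
\]
Choose $\kappa$ to make the right side $p^{-20}$. The probability of at least $m/4$ small entries is then at most $2^mp^{-5m}\le p^{-4m}$. There are at most $2p^{2m}$ vectors $\dd$, and $p^{-m}+2p^{-2m}<1$.
\end{proof}

\subsection{Step 2: Uniform List Bounds}
Let the entries of $\A_0$ be independent. Each is drawn uniformly from $\F$ with probability $\delta$, and is zero otherwise. Let $U_h$ be the number of vectors in $\F^n$ of Hamming weight at most $h$.

\begin{lemma}\label{lem:A}
Suppose $L\le m$, and let the integers $t\ge1$ and $h\ge0$ satisfy $p^t(1-\delta)^{h+1}\le1$. Each of the following holds with probability at least $1-p^{-m}$, simultaneously for all $\x\in\Sigma$.
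\begin{enumerate}
\item[(a)] For a given $F:\F^m\to[0,1]$ with average value $\bar F$,
\[
\sum_{\x'\in\Sigma}F(\A_0(\x'-\x))\le p^{3m/t}\big(p^L\bar F+p^tU_h\big).
\]
\item[(b)] For a given $\cN\subseteq\F^m$ with $p^L|\cN|\le p^{m-3m/t}$, at most $p^tU_h$ signals $\x'$ satisfy $\A_0(\x'-\x)\in\cN$.
\end{enumerate}
\end{lemma}

\begin{proof}
Scan a tuple $\dd_1,\ldots,\dd_t\in\F^n$ in order. Call $\dd_j$ \emph{fresh} if its Hamming distance from the span of the earlier fresh vectors exceeds $h$. Let $I$ be the set of fresh indices. Every nontrivial linear combination of the fresh vectors has weight greater than $h$.

A row ${\bf a}$ of $\A_0$ satisfies $\EE\exp(2\pi{\rm i}\langle{\bf a},\dd\rangle/p)=(1-\delta)^{\|\dd\|_0}$. By Fourier inversion, each value of $(\langle{\bf a},\dd_j\rangle)_{j\in I}$ has probability at most
\begin{align}
p^{-|I|}\big(1+p^{|I|}(1-\delta)^{h+1}\big)\le2p^{-|I|}. \label{eq:fourier}
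\end{align}
The rows are independent and $0\le F\le1$, so
\begin{align}
\EE\prod_{j=1}^tF(\A_0\dd_j)\le2^m\bar F^{|I|}. \label{eq:prod}
\end{align}
At most $p^{L|I|}(p^tU_h)^{t-|I|}$ tuples from $\Sigma-\x$ have a given $I$. Hence the $t$th moment of the sum in (a) is at most $2^m(p^L\bar F+p^tU_h)^t$. Markov's inequality and a union bound over $\x$ bound the failure probability by $p^L2^mp^{-3m}\le p^{-m}$.

If (b) fails at $\x$, we can greedily select $t$ fresh vectors in $\Sigma-\x$ whose images lie in $\cN$. By \eqref{eq:prod}, the probability that this happens for some $\x$ is at most $p^L2^m(p^{L-m}|\cN|)^t\le p^{-m}$.
\end{proof}

\subsection{Step 3: Recovery from the List}
Since $\x$ is an integer vector, the matrix \eqref{eq:Phi} produces
\[
\y=\A\x+\z\quad\text{over }\F,
\]
where the $z_i$ are independent with laws $W_{b+(\E\x)_i}$. Let $W=W_b^{\otimes m}$ and $\imath(\z)=-\log_pW(\z)$. For a threshold $\theta$, put $T=\{\z:\imath(\z)\le\theta\}$, so that $|T|\le p^\theta$. The decoder forms the list $\{\x'\in\Sigma:\y-\A\x'\in T\}$ and outputs a member that maximizes $P_{\x'}(\y)$.

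Take $\alpha\in(0,1/2]$ and $0<\rho\le\alpha r^2m/4$, and take $\E$ from Lemma~\ref{lem:E}. Define
\[
\beta=\frac{c_0\alpha}2,\qquad M=e^{(K_0+1)\rho},\qquad c_1=\frac{c_0\kappa^4}4,\qquad
\lambda=\begin{cases}c_1\rho,&p\text{ odd},\\ c_1\rho^2/m,&p=2,\end{cases}
\]
and
\[
\cN=\{\vv\in\F^m:\|\vv-a{\bf 1}\|_0<\alpha m\text{ for some }a\in\F\},\qquad
g(\vv)=\sum_{a\in\F}W(T+\vv+a{\bf 1}).
\]
Both $\cN$ and $g$ are invariant under adding multiples of ${\bf 1}$. The conditions below therefore pass from $\A_0$ to $\A$, whatever ${\bf c}$ is.

\begin{lemma}\label{lem:dec}
Suppose that for every $\x\in\Sigma$:
\begin{enumerate}
\item[(A1)] $\A_0\x\notin\cN$ if $\x\neq{\bf 0}$;
\item[(A2)] at most $J$ signals $\x'$ satisfy $\A_0(\x'-\x)\in\cN$;
\item[(A3)] $\sum_{\x'\in\Sigma}\min\{e^{-\beta m},Mg(\A_0(\x'-\x))\}\le\mu$.
\end{enumerate}
Then
\begin{align}
P_{\max}\le\max_{\x}P_\x[\imath(\z)>\theta]+e^{-\rho}+\mu+Je^{-\lambda}. \label{eq:master}
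\end{align}
\end{lemma}

\begin{proof}
Fix $\x$ and let $R=P_\x(\y)/W(\z)$. By Lemmas~\ref{lem:channel} and \ref{lem:E}(a), the mean of $R$ under $P_\x$ is at most $e^{K_0\rho}$. Thus $P_\x[R>M]\le e^{-\rho}$.

Suppose an error occurs while $\z\in T$ and $R\le M$. Then for some $\x'\ne\x$, with $\vv=\A(\x'-\x)$, the event
\[
\{R\le M,\ \z\in T+\vv,\ P_{\x'}(\y)\ge P_\x(\y)\}
\]
occurs. Its probability is at most $\min\{B(P_\x,P_{\x'}),Mg(\vv)\}$.

Put $\xi_i=(\E\x)_i$ and $\xi_i'=(\E\x')_i$. At most $2\rho/r^2\le\alpha m/2\le m/4$ indices have $\max\{|\xi_i|,|\xi_i'|\}>r$. We bound their factors in $B(P_\x,P_{\x'})$ by $1$.

If $\vv\notin\cN$, at least $\alpha m/2$ of the remaining indices have $v_i\ne0$. Hence $B(P_\x,P_{\x'})\le e^{-\beta m}$. By (A3), these signals contribute at most $\mu$ in total.

If $\vv\in\cN$, then (A1) shows that $\x'-\x$, reduced modulo $p$, is not in $\Sigma$. Thus $\|\x-\x'\|_0>k$. By Lemma~\ref{lem:E}(b), at least $m/4$ of the remaining indices satisfy both inequalities $|\xi_i\pm\xi_i'|\ge\kappa\sqrt{\rho/m}$. By Lemma~\ref{lem:channel}, each gives a factor of at most $e^{-4\lambda/m}$, whether or not $v_i=0$. Hence $B(P_\x,P_{\x'})\le e^{-\lambda}$. By (A2), there are at most $J$ such signals.
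\end{proof}

We need two further estimates. First, the average value of $g$ is $p|T|/p^m$. Applying Lemma~\ref{lem:A}(a) to $F=\min\{1,e^{\beta m}Mg\}$ gives (A3) with
\begin{align}
\mu=p^{3m/t}\big(Mp^{L+\theta+1-m}+p^tU_he^{-\beta m}\big). \label{eq:mu}
\end{align}
Second, the mean and variance of $-\log_pW_b(z)$ for $z\sim W_{b+\xi}$ are smooth periodic functions of $\xi$. The derivative of the mean at $\xi=0$ is $H'(b)=0$. Since $\sum_i\xi_i^2\le\rho$ and $\sum_i|\xi_i|\le\sqrt{m\rho}$, we have, uniformly in $\x$,
\begin{align}
\EE\,\imath(\z)=mH(b)+O(\rho),\qquad \sqrt{{\rm Var}\,\imath(\z)}=\sqrt{mV(b)}+O(\sqrt\rho). \label{eq:moments}
\end{align}
The implied constants depend only on $p,s,b$, and $\imath(\z)$ is a sum of independent bounded terms.

\subsection{Step 4: Proof of Theorem~\ref{th1}(i)}
Write $H=H(b)$. Take $\delta=1$ and $h=0$, so that $\A_0$ is uniform and Lemma~\ref{lem:A} applies for every $t$. Fix $\alpha$ so small that $|\cN|\le p^{mH/2}$ for large $m$. We shall choose $\theta\ge mH$ and $\rho=o(m)$, and require
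\begin{align}
L\le m-\theta-\log_p(mM). \label{eq:rate}
\end{align}
In particular, $L\le m(1-H)$.

Condition (A1) fails with probability at most $p^{L-m}|\cN|\le p^{-mH/2}$. Lemma~\ref{lem:A}(b) with $t=\lceil6/H\rceil$ gives (A2) with the constant $J=p^{\lceil6/H\rceil}$. Using $t=\lfloor\beta m/(2\ln p)\rfloor$ in \eqref{eq:mu} gives (A3) with $\mu=O(1/m)$. For large $m$, some $\A_0$ therefore satisfies all three conditions.

For odd $p$, take $\rho=\max\{1,1/c_1\}\ln m$. The last three terms of \eqref{eq:master} are $O(1/m)$. Put $\theta=mH+q\sqrt{mV}+K\ln m$. If $K$ is a large enough constant, \eqref{eq:moments} and the Berry--Esseen theorem give, for large $m$,
\[
P_\x[\imath(\z)>\theta]\le Q\Big(q+\frac{\ln m}{\sqrt m}\Big)+O(m^{-1/2})\le\epsilon-m^{-1/2}.
\]
Thus $P_{\max}\le\epsilon$. Condition \eqref{eq:rate} reads $L\le mC-q\sqrt{mV}-O(\log m)$. It holds for some $m=L/C+q\sqrt{VL/C^3}+O(\log L)$.

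For $p=2$, take $\rho=K\sqrt m$, with $K$ so large that $Je^{-c_1K^2}\le\epsilon/3$. By \eqref{eq:moments} and Chebyshev's inequality, the first term of \eqref{eq:master} is at most $\epsilon/3$ for $\theta=mH+K'\sqrt m$ with a large constant $K'$. The other two terms tend to zero. Condition \eqref{eq:rate} reads $L\le mC-O(\sqrt m)$, and holds for some $m=L/C+O(\sqrt L)$. \qed

\subsection{Step 5: Proof of Theorem~\ref{th2}}
Let $b=0$ and $\theta=\gamma m/5$. Choose constants in the following order.
\begin{enumerate}
\item Take $\Delta\ge1$ so large that $H(0)\le\gamma/10$. Put $\delta=1/(2p^2\Delta^2)$.
\item Take $\alpha\le\delta/4$ so small that $|\cN|\le p^{\gamma m/5}$ for large $m$.
\item Take $\rho=\nu m$, with $\nu\le\alpha r^2/4$ so small that $M\le p^{\gamma m/5}$ and the mean in \eqref{eq:moments} is at most $3\gamma m/20$.
\item Take $t$ so large that $3/t\le\gamma/5$ and $p^{3/t}\le e^{\beta/2}$.
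\item Take $h$ so large that $p^t(1-\delta)^{h+1}\le1$ and $1+p(1-\delta)^{h+1}\le p^{\gamma/5}$.
\end{enumerate}
Now let $k\to\infty$. Since $m\ge L\ge\log_p\binom nj$ for every fixed $j\le k$, we have $\ln n=o(m)$. Hence $U_h\le(pn)^h=e^{o(m)}$.

By the Chernoff bound, all columns of $\A_0$ have weight at most $2\delta m$, except with probability at most $ne^{-\delta m/3}=o(1)$. The choice $c_j=0$ then gives a column of norm at most
\[
\Delta\Big(\frac p2\sqrt{2\delta m}+\frac{\sqrt m}{4\sqrt k}\Big)\le\sqrt m
\]
once $k\ge\Delta^2$. The minimizing $c_j$ does at least as well, so \eqref{eq:power} holds.

For (A1), first consider signals of weight greater than $h$. By \eqref{eq:fourier} with $|I|=1$, the probability that one of them maps into $\cN$ is at most $p^{L-m}|\cN|p^{\gamma m/5}\le p^{-3\gamma m/5}$. For any nonzero $\x$, each entry of $\A_0\x$ differs from a given $a\in\F$ with probability at least $\delta/2$. The Chernoff bound therefore bounds the contribution of the nonzero signals of weight at most $h$ by $pU_he^{-\delta m/16}=o(1)$.

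Lemma~\ref{lem:A}(b) gives (A2) with $J=e^{o(m)}$. Equation \eqref{eq:mu} gives (A3) with $\mu\le p^{1-2\gamma m/5}+e^{-\beta m/2+o(m)}$. Fix an $\A_0$ with all these properties. We have $\lambda\ge c_1\nu^2m$, and Hoeffding's inequality makes the first term of \eqref{eq:master} exponentially small. All four terms thus decay exponentially in $m$.

For the converse, the decoding regions $D_\x$ are disjoint subsets of a set of size $p^m$. If the average error is at most $\epsilon$, then $(1-\epsilon)p^L\le\sum_\x P_\x(D_\x)\le p^m$. \qed

\subsection{Step 6: Proof of Theorem~\ref{th1}(ii)}
The counting bound just proved shows that $m\to\infty$. For any matrix and offset, $P_\x=\bigotimes_iW_{u_i}$ for some real $u_i$ depending on $\x$. Fix $q'\in(0,q)$, and put $\theta=mH(b_*)+q'\sqrt{mV_*}$. We claim that, uniformly in the $u_i$,
\begin{align}
P_\x[-\log_pP_\x(\y)<\theta]\le1-Q(q')+o(1). \label{eq:conv}
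\end{align}
Let $D=\sum_i(H(u_i)-H(b_*))\ge0$. If $D\ge m^{2/3}$, Chebyshev's inequality makes the left side $o(1)$. Suppose $D<m^{2/3}$. By compactness and the choice of $b_*$, for each $\zeta>0$ there is $K_\zeta$ such that
\[
V(u)\ge V_*-\zeta-K_\zeta(H(u)-H(b_*))\quad\text{for all }u.
\]
So $-\log_pP_\x(\y)$ has variance at least $m(V_*-o(1))$ and mean at least $mH(b_*)$. The Berry--Esseen theorem gives \eqref{eq:conv}.

It follows that $P_\x(D_\x)\le1-Q(q')+o(1)+|D_\x|p^{-\theta}$. Averaging over $\x$ gives $p^{m-\theta-L}\ge Q(q')-\epsilon-o(1)$. Since $Q(q')>\epsilon$,
\[
L\le mC_*-q'\sqrt{mV_*}+O(1).
\]
Solving for $m$ and letting $q'\uparrow q$ proves the claim. \qed

\subsection{Step 7: Proof of Theorem~\ref{th1}(iii)}
The case $p=2$ was settled in Step 1. Let $p$ be odd and let $s\to0$. Put
\[
\Lambda(t)=\ln\frac{w(t-1/2)}{w(t+1/2)},\qquad \Gamma=f\Lambda.
\]
The function $\Gamma$ is odd and $p$-periodic. Differentiating $H$ and summing by parts gives $H'(u)\ln p=\sum_{z=0}^{p-1}\Gamma(z+1/2-u)$. Hence
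\[
H''(u)\ln p=-\sum_{z=0}^{p-1}\Gamma'(z+1/2-u).
\]
Writing $f$ as a sum of shifted Gaussian densities shows that $|f'|=O(s^{-2})f$. Thus $|w'|=O(s^{-2})w$, and $\Lambda$ and $\Lambda'$ are $O(s^{-2})$.

On $[1/4,3/4]$ we have $-f'(t)/f(t)=(t+o(1))s^{-2}$ and $\Lambda\ge\ln(w(1/4)/w(3/4))\ge(1/32-o(1))s^{-2}$. So $-\Gamma'\ge f(3/4)$ there for small $s$. On $[5/4,p/2]$ we have $|\Gamma'|=O(s^{-4})f(5/4)=o(f(3/4))$.

If $|u|\le1/4$, two of the points $z+1/2-u$ are at distance between $1/4$ and $3/4$ from $p\mathbb Z$, and the rest are at distance at least $5/4$. The even function $H$ is therefore strictly convex on $[-1/4,1/4]$. If $1/4\le|u|\le1/2$, then
\[
H(u)\ln p\ge1-w(1/4)=e^{-(1/32+o(1))/s^2},
\]
whereas $H(0)\le e^{-(1/8-o(1))/s^2}$. Thus $0$ is the only minimizer modulo $1$. \qed

\medskip
\textbf{Remark 1 (Lattice matrices are not enough)}:
Suppose ${\bf\Phi}=\Delta\A$ with $\A$ integral, as in \cite{LH}. Signals with the same value of $\A\x$ modulo $p$ have the same output law. Every vector of weight at most $2k$ is a difference of two signals modulo $p$. So $P_{\max}<1/2$ forces the kernel of $\A$ over $\F$ to have minimum distance at least $2k+1$. For $p=2$ and $k=\lceil n/4\rceil$, the Plotkin bound \cite{vL} allows at most $2n$ codewords, and hence $m\ge n-\log_2(2n)$. Theorem~\ref{th2} needs only $(0.811\ldots+o(1))n$ measurements. Theorem~\ref{th1} is also below the lattice bound whenever $C>0.812$. Our argument uses $\sigma>0$ in an essential way, since noise is what makes the perturbation visible.

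\textbf{Remark 2 (Decoding complexity)}:
The matrices above are obtained by the probabilistic method, and the decoder searches $\Sigma$. Unlike the decoder of \cite{LH}, it is not polynomial-time for growing $k$. If the guarantee is required only for each fixed signal, the leading term is attainable efficiently, by the standard combination of random grouping and concatenation \cite{Forney,Smith}.

\begin{proposition}
Fix $p$, $\sigma>0$ and $\gamma,\epsilon\in(0,1)$, and use $S_{\Delta_0,0}$. For large $n$ and every $k$, there is a random matrix with $m\le(1+\gamma)L/(1-H_p(Z))$ that satisfies \eqref{eq:power} in expectation. It has a polynomial-time decoder whose error probability, over the matrix and the noise, is at most $\epsilon$ for each $\x\in\Sigma$.
\end{proposition}

\begin{proof}
We first build a noiseless linear sketch over $\F$. Let $\ell=\log_pn$ and let $K$ be a large constant. If $L\le K\ell$, use $\lceil(1+\gamma)L\rceil$ uniformly random rows and search $\Sigma$.

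Otherwise, assign the coordinates independently and uniformly to $G=\lceil L/(K\ell)\rceil$ groups, and put $\bar k=k/G$. Call a group good if it has at most $(1+\gamma)n/G$ coordinates and at most $(1+\gamma)\bar k$ nonzero entries. By Chebyshev's inequality, a group is bad with probability at most $2/(\gamma^2\bar k)$. By the entropy estimates for Hamming balls, a good group has at most $p^{L'}$ possible contents, where $L'=(1+\gamma)(L+O(\ell))/G=O(K\ell)$.

Measure each group with $\lceil L'+\ell\rceil$ uniformly random rows and search these contents. Return zero if the group is too large or nothing matches. A good group is decoded wrongly with probability at most $1/n$, so any group fails with probability $O(1/(\gamma^2\bar k))$. A failed group with $k'$ nonzero entries contributes at most $3\bar k+|k'-\EE k'|$ wrong entries, and ${\rm Var}\,k'\le\bar k$. By the Cauchy--Schwarz inequality, the expected total number of wrong entries is $O(G/\gamma^2)$. This number is therefore at most $\gamma L/\ell$, except with probability $O(1/(\gamma^3K))$. Reed--Solomon syndromes with $2\lfloor\gamma L/\ell\rfloor\lceil\ell\rceil$ further rows correct these entries in polynomial time \cite[Corollary III.2]{DV}.

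The sketch has $(1+O(\gamma+1/K))L$ rows. Multiply it by a uniformly random matrix with $\lceil\gamma L\rceil$ more rows than columns. This map is injective with probability $1-o(1)$, and makes every nonzero column uniform. Finally, encode each column with a linear polar code over $\F$, use centered representatives, and scale by $\Delta_0$. Polar codes achieve every rate below $1-H_p(Z)$ on this additive channel with polynomial-time decoding \cite{STA}. Each entry of an encoded column is uniform or zero, which gives \eqref{eq:power} in expectation. Rescaling $\gamma$ and taking $K$ large completes the proof.
\end{proof}

\section{Numerical Example}
Table~\ref{tab} evaluates the leading terms of the universal bounds for $p=2$. These are asymptotic values and do not come from simulation. The noise level is such that $S_{\Delta_0,0}$ flips a bit with probability $0.01$, which gives $C\approx0.919$. The fourth row is optimal for this quantizer, and the fifth is optimal among all one-bit quantizers. By Remark 1, no lattice matrix with a sawtooth quantizer can go below $1$ in the last column.

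\begin{table}[h]
\centering
\caption{Leading Terms for Universal One-Bit Recovery}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Scheme & $m/(k\log_2n)$ for $k=n^{1/4}$ & $m/n$ for $k=n/4$\\
\hline
Condition \eqref{eq:LH} of \cite{LH} & 2.176 & unbounded\\
Concatenation with a BCH code & 1.088 & 1.088\\
Concatenation with a Gilbert--Varshamov code & 1.632 & 1.088\\
Theorem~\ref{th1} (same quantizer) & 0.816 & 0.883\\
Theorem~\ref{th2} (wider step) & 0.750 & 0.811\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
A small perturbation of a lattice matrix allows universal recovery of sparse integer signals at the average-case threshold $L/C$. When the quantizer step is also chosen and $k\to\infty$, the counting bound $L$ is attained to first order at every fixed positive noise level. We have not determined the coefficient of $\sqrt L$ for $p=2$, nor the exact threshold with zero offset for odd $p$ at low SNR. It also remains open whether the universal bounds can be attained in polynomial time.

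\end{document}
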